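# Near-Linear Speed-up for Agent-based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In an agent-based graph neural network (AgentNet), $k$ agents start at random nodes and walk for $\ell$ steps each. We ask how many steps they need to see a whole connected graph with $n$ nodes and bounded degree. Depth-first search and random walks give roughly $\min\{n,(n/k)^2\}$, which is no speed-up at all for $k\le\sqrt n$. We show that an almost linear speed-up is possible without any communication. There is a single policy, independent of the graph and of its size, under which a randomly placed agent visits *every* fixed node with probability at least $\min\{1,\ell^{1-o(1)}/n\}$. Random walks only guarantee order $\sqrt\ell/n$. When agents can read each other's node marks, we reduce the overhead to a polylogarithmic factor. As a result, AgentNet is universal, and can simulate message passing, with $\ell=\tilde O(n/k)$ for every $k\le n$. This is optimal up to polylogarithmic factors.

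## 1 Introduction

Many recent models for graph-level tasks read their input by walking on it. The cost of such a model has two parts: the number of walkers $k$, which run in parallel, and the number of steps $\ell$, which are sequential. Since $\ell$ is also the depth of the unrolled network, one would like to trade steps for walkers.

AgentNet, introduced by Martinkus, Papp, Schesch and Wattenhofer [1], is the natural setting for this question. Its agents are placed at random, remember what they have seen, write on nodes, and choose their own moves. Martinkus et al. name parallelization as the main reason for using several agents. They compare $k$ agents taking $\ell$ steps with one agent taking $k\ell$ steps, and construct graphs on which either side wins. This leaves open whether adding agents buys a proportional speed-up on *all* graphs.

The two extremes are easy. One agent maps a bounded-degree graph in $O(n)$ steps, and $n$ agents do so in polylogarithmic time. In between, the general guarantee comes from random walks and is quadratic in $n/k$. For $k=\sqrt n$, it is no better than using one agent. The difficulty is that an agent can easily visit many nodes, but different agents may all be drawn to the same ones.

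We remove this quadratic loss. Our main result is a policy that is fair to all nodes: from a uniform start, it reaches any prescribed node within $\ell\le n$ steps with probability at least $\ell^{1-o(1)}/n$. No policy can guarantee more than $(\ell+1)/n$. Hence $k$ agents that ignore each other cover any connected bounded-degree graph in $((n/k)\log n)^{1+o(1)}$ steps.

We then let agents read each other's marks, as they do in AgentNet. In $\tilde O(n/k)$ steps, they can divide the graph into small connected regions, one per agent. Together with a simple lower bound, this places the threshold for universality at $k\ell=\tilde\Theta(n)$.

## 2 Related work

### 2.1 Walk-based GNNs

**Local expressiveness.** One AgentNet agent can identify its $r$-hop neighborhood. Constantly many agents separate two graphs if the numbers of nodes incident to some small subgraph differ by $\Omega(n)$ [1, Theorems 2 and 9]. Our results also apply when the relevant structure occurs only once.

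**Universality.** Kim et al. [2] prove universality for random walks whose length exceeds the cover time, which is $O(n^2)$ for their walk. Ito et al. [3] use $O(\log n)$ complete depth-first searches, each of length $\Theta(n)$. Message passing is universal with unique or random identifiers [4, 5], but it computes at every node. We cover the whole range between these sequential and parallel extremes with near-linear total work.

### 2.2 Multiple random walks

Broder et al. [6] showed that $k$ stationary random walks cover a graph with $m$ edges in $O((m/k)^2\log^3 n)$ steps. Rivera et al. [7] improved this to $O((m/(kd_{\min}))^2\log^2 n)$, and showed that the cycle requires $\Theta((n/k)^2\log^2k)$ steps. Behind these bounds is a hitting probability of order $\sqrt\ell/n$, which also appears for Metropolis walks [8]. The speed-ups in [9, 10] are measured against a single random walk, which may itself need $n^2$ steps.

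Bukh and Dubroff [11] cover bounded-degree graphs in $n^{1+o(1)}$ steps with one occasionally steered walk. Their controller knows the graph. Like our Lemma 2, their proof uses a geometric sequence of ball volumes.

### 2.3 Graph exploration

In collective exploration [12], communicating agents start from a common node. Polylogarithmic guarantees are known for trees [13], and well-spread starting points are known to help on trees [14]. For general graphs, Dereniowski et al. [15] obtain optimal time with more than $n$ agents. We are not aware of an earlier near-linear speed-up on general graphs for agents that do not communicate.

We use the single-agent search algorithm of Bouchard et al. [16] as a subroutine. We also borrow several standard ideas: truncated runs of Prim's algorithm [17], Euler tours for load balancing [18], links weighted by distance rank [19], and the relation between hitting probabilities and Dirichlet forms [20].

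## 3 Agent model

An AgentNet has $k$ agents with IDs $1,\dots,k$, placed at independent uniform nodes. In each step, an agent updates the embedding of its node, reads an aggregate of the neighboring embeddings, updates its own embedding, and samples its next position. A readout of the pooled agent embeddings gives the output.

We use the idealization of [1]. Features come from a finite set, the maximum degree $\Delta$ is a constant, and the learned functions may be arbitrary on the finitely many embeddings that occur. All graphs are connected, since a component without an agent cannot be seen.

It is easier to describe policies in the usual *port model*. Nodes have distinct names of $O(\log n)$ bits, and the edges at each node are attached to numbered ports. An agent sees the name and marks of its node and the port through which it arrived. It may flip coins, write marks, and cross one edge per step.

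We state our results for maximum degree 3, where agents can also inspect neighboring nodes at a constant-factor cost. This loses no generality. Replacing each node by a path of $\Delta$ copies, one per port, gives the same results with $\Delta n$ in place of $n$. If starting nodes are drawn proportionally to degree, using $\deg(x)$ copies of $x$ gives them for arbitrary graphs, with $2m$ in place of $n$.

**Lemma 1.** *For constant $\Delta$, an AgentNet can execute the policies of Theorems 3 and 5, with slowdowns of $O(\log\ell)$ and $O(\log n)$, respectively.*

The proof is in Appendix C. Throughout, *w.h.p.* means with probability at least $1-n^{-c}$ for any desired constant $c$.

## 4 Theoretical analysis

We start with one agent, which also settles the case of agents that do not interact. We then turn to shared marks. The proofs are in Appendices A and B.

### 4.1 Fair exploration with a single agent

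The obvious policies are far from fair. A random walk on a cycle reaches a given node with probability $O(\sqrt\ell/n)$. Breadth-first search does well on the cycle, but from inside a large binary tree it never reaches the end of a pendant path of length $C\log\ell$. Following the ports in cyclic order works on trees, but on other graphs it can close up after a few steps.

Our policy is a random walk whose moves are breadth-first searches. Let $N^r(x)$ be the set of nodes within distance $r$ of $x$. For $1\le t<n$, define
$$r_t(x)=\max\{r:|N^r(x)|\le t\},\qquad B_t(x)=N^{r_t(x)}(x).$$
We write $x\sim_t y$ if $y\in B_t(x)$ and $x\in B_t(y)$.

Fix a power of two $K$ with $4\le K<n$. One round of the *ball walk* from $x$ is as follows.

1. Choose each scale $t\in\{4,8,\dots,K\}$ with probability $1/t$. With the remaining probability, do nothing.
2. Explore $B_t(x)$ and propose each of its nodes with probability $1/t$. With the remaining probability, stay at $x$.
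3. Walk to the proposed node $y$ and explore $B_t(y)$. Stay at $y$ if $x\in B_t(y)$, and return to $x$ otherwise.

Large scales are rare, so a round is cheap on average. The transition matrix is symmetric:
$$P(x,y)=\sum_t \frac{\mathbf 1[x\sim_t y]}{t^2}\qquad(x\ne y).$$
Its Dirichlet form is $\mathcal E(f)=\sum_{\{x,y\}}P(x,y)(f(x)-f(y))^2$.

For the simple random walk, the effective resistance between a node and one of its $K$ nearest nodes can be of order $K$. This is the source of the quadratic loss. For the ball walk, it is $K^{o(1)}$ in every graph.

**Lemma 2.** *There is a number $\Gamma=\exp(O(\sqrt{\log K\log\log K}))$, depending only on $K$, such that*
$$(f(x)-f(y))^2\le\Gamma\,\mathcal E(f)$$
*for every real function $f$ on the nodes and all $x,y$ with $d(x,y)\le r_K(x)+1$.*

Intuitively, a short hop inside a ball is of one of two kinds. If the volume grows slowly around one of its ends, a smaller scale already handles the hop. Otherwise both ends are surrounded by many nodes, and all pairs of these nodes are directly connected by $P$.

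Low resistance means that the walk seldom returns to a node. Since every node receives the same expected number of visits, every node must then receive many first visits.

**Theorem 3.** *There is a constant $C$ such that for every $\ell\ge16$, some single-agent policy depending only on $\ell$ has the following property. In every connected graph with $n$ nodes and maximum degree 3, and for every node $v$, an agent with a uniform starting node visits $v$ within $\ell$ steps with probability at least*
$$\min\left\{1,\ \frac{\ell}{n}\cdot e^{-C\sqrt{\log\ell\,\log\log\ell}}\right\}.$$

The visiting probabilities sum to at most $\ell+1$, so the exponent of $\ell$ is optimal. The policy writes no marks, and running independent copies gives the speed-up.

**Corollary 4.** *For $k\le n$, a team of $k$ non-communicating agents visits all nodes w.h.p. in $((n/k)\log n)^{1+o(1)}$ steps. It visits any given node with probability $0.99$ in $O((n/k)^{1+\varepsilon})$ steps, for every fixed $\varepsilon>0$.*

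In particular, if the agents inspect a constant-radius neighborhood after each move, the second bound suffices to find a single copy of a fixed connected subgraph.

### 4.2 Multiple agents with shared marks

With shared marks, the natural approach is to let each agent claim unvisited nodes. However, agents can then cut each other off and leave most of the work to a few. We instead fix a spanning forest that does not depend on the agents' movements, and let the random starting points cut its Euler tours into short pieces.

What remains is to recognize the forest edges. A single test may take about $n/k$ steps, and each agent has about $n/k$ edges to test. We show that agents can share this work through their marks without duplicating much of it.

**Theorem 5.** *For all $k\le n$, there is a policy with the following property in every connected graph with $n$ nodes and maximum degree 3. W.h.p., after $O((n/k)\log^7n)$ steps, every node has a unique owner among the agents. Each agent knows which nodes it owns, and has mapped a connected region of $O((n/k)\log n)$ nodes containing them. Agents communicate only through marks of $O(\log^2n)$ bits per node.*

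Martinkus et al. observe that one agent per node can simulate message passing. Theorem 5 extends this to any number of randomly placed agents.

**Corollary 6.** *Fix $\Delta$ and a finite feature set, and consider connected graphs on $n$ nodes. For every $k\le n$, an AgentNet with $k$ agents can w.h.p.*

1. *compute any given isomorphism-invariant function in $O((n/k)\log^8n)$ steps;*
2. *simulate any given $L$-layer message-passing GNN with sum pooling, including all its node states, in $O((n/k)(\log^8n+L\log n))$ steps.*

Only the logarithmic factors in the first claim can be improved.

**Lemma 7.** *Let $2\le k\le n$ and $2\ell+3\le\frac{n}{4k}\ln k$. No AgentNet with $k$ agents and $\ell$ steps computes the parity of binary node features on the $n$-cycle with probability $3/4$ on every input.*

## 5 Conclusion

For tasks that depend on a whole connected graph, agents and steps are interchangeable: universality requires, and is achieved at, $k\ell=\tilde\Theta(n)$. Almost all of this speed-up is available to agents that never interact, provided that they remember their surroundings.

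These results concern expressiveness. We do not bound the size of the networks or show that training finds the policies. We also leave open whether the subpolynomial loss in Theorem 3 can be made polylogarithmic.

## A Proofs for Section 4.1

### A.1 Resistance of the ball walk

We use two elementary facts:
$$r_t(z)\ge r_t(x)-d(x,z),\qquad |B_t(x)|>t/4. \tag{1}$$
The first follows from inclusion of balls. The second holds because increasing the radius by one multiplies the size of a ball by at most 4. Also $r_t(x)+1\le t$, as the graph is connected and $t<n$.

*Proof of Lemma 2.* Adjacent nodes satisfy $x\sim_4y$, so $P(x,y)\ge1/16$. Thus $\mathcal E(f)=0$ only for constant $f$, and we may assume $\mathcal E(f)=1$. Define
$$D(t)=\max\{|f(x)-f(y)|:\ d(x,y)\le r_t(x)+1\}.$$
Since $r_1\equiv0$, we have $D(1)\le4$. Now let $t\in\{4,8,\dots,K\}$ and $1\le t'\le t$.

**Short hops.** We claim that if $\delta=d(z,z')\le\max\{1,r_t(z)/5\}$, then
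$$|f(z)-f(z')|\le2D(t')+6t/t'. \tag{2}$$
If $\delta\le r_{t'}(z)+1$ or $\delta\le r_{t'}(z')+1$, the left side is at most $D(t')$. Otherwise $2\le\delta\le r_t(z)/5$, and both $A=B_{t'}(z)$ and $A'=B_{t'}(z')$ have radius less than $\delta$. For $a\in A$ and $a'\in A'$, we get from (1) that
$$d(a,a')\le3\delta,\qquad \min\{r_t(a),r_t(a')\}\ge r_t(z)-2\delta\ge3\delta.$$
Hence $a\sim_ta'$ for all such pairs. An unordered pair occurs at most twice in $A\times A'$, so
$$\sum_{(a,a')\in A\times A'}(f(a)-f(a'))^2\le2t^2.$$
By (1), the sum has more than $(t'/4)^2$ terms. Some pair therefore satisfies $|f(a)-f(a')|\le6t/t'$. Both $|f(z)-f(a)|$ and $|f(z')-f(a')|$ are at most $D(t')$, which proves (2).

**Chaining.** Let $d(x,y)\le r_t(x)+1$, and follow a shortest path from $x$ to $y$. At a node $z$ with remaining distance $\rho\ge1$, (1) gives $r_t(z)\ge\rho-1$. So (2) applies to a hop of length $\max\{1,\lfloor(\rho-1)/5\rfloor\}\ge\rho/10$. The initial distance is at most $t$, so $O(\log t)$ hops reach $y$. Therefore
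$$D(t)\le c\log K\cdot\big(2D(t')+6t/t'\big)$$
for an absolute constant $c\ge1$.

**Choice of scales.** Let $\Lambda\ge4$ be a power of two, and apply this inequality along $t_i=\min\{\Lambda^i,K\}$. By induction, $D(t_i)\le(8c\log K)^i\Lambda$. Thus
$$D(K)\le(8c\log K)^{\lceil\log K/\log\Lambda\rceil}\,\Lambda.$$
Choosing $\log\Lambda=\Theta(\sqrt{\log K\log\log K})$ and squaring proves the lemma. ∎

### A.2 Hitting a fixed node

The agent has to explore balls by walking. For this we use the following result.

**Theorem 8 (Bouchard et al. [16]).** *In the port model, there is a deterministic algorithm with the following property. Started at $x$, for every $d\ge2$ up to the eccentricity of $x$, it visits all of $N^d(x)$ within $O(e(d)\log d)$ moves. Here $e(d)$ is the number of edges with an endpoint at distance less than $d$ from $x$. The algorithm does not need to know $d$.*

Run this algorithm while inspecting all edges at each visited node, and stop once a complete ball around $x$ with more than $t$ nodes is known. For $d=r_t(x)+1$ we have $e(d)\le3t$ and $d\le t$. So $B_t(x)$ is found in $O(t\log t)$ steps, and a round at scale $t$ takes at most $c_1t\log t$ steps for a constant $c_1$.

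*Proof of Theorem 3.* We choose $K$ at the end. Let $\Gamma\ge1$ be as in Lemma 2, and set $q=1/(\Gamma K)$.

The agent first runs a depth-first search until it has seen $K+1$ nodes or the whole graph, and returns to its start. This takes $O(K)$ steps and settles the case $n\le K$. If $n>K$, the agent then runs the ball walk, stopping with probability $q$ before each round.

**Without a step limit.** Let $\varphi(u)$ be the probability that this stopped chain, started at $u$, is ever at $v$. Let $M=I-(1-q)P$. Then $\varphi(v)=1$, and $(M\varphi)(u)=0$ for $u\ne v$. Since $P$ is symmetric and stochastic,
$$q\sum_u\varphi(u)=\langle\mathbf 1,M\varphi\rangle=\langle\varphi,M\varphi\rangle=(1-q)\,\mathcal E(\varphi)+q\|\varphi\|_2^2. \tag{3}$$
The ball of radius $r_K(v)+1$ around $v$ has more than $K$ nodes. One of them, $y$, satisfies $\varphi(y)^2\le\|\varphi\|_2^2/K$. Lemma 2 gives
$$1=\varphi(v)^2\le2\Gamma\,\mathcal E(\varphi)+2\|\varphi\|_2^2/K=2\Gamma\big(\mathcal E(\varphi)+q\|\varphi\|_2^2\big).$$
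As $q\le1/2$, the right side of (3) is at least $1/(4\Gamma)$. Hence $\sum_u\varphi(u)\ge K/4$. From a uniform start, the chain hits $v$ with probability at least $K/(4n)$.

**With a step limit.** Charge $c_1t\log t$ for a round at scale $t$ and 1 for an idle round, and let $W$ be the total charge. The charge of one round has mean $O(\log^2K)$ and second moment $O(K\log^2K)$. The number of rounds is independent of the charges, with mean at most $1/q$ and second moment at most $2/q^2$. Therefore
$$\mathbb E W^2=O(\Gamma^2K^2\log^4K).$$

Condition on the number of rounds and their scales, which determine $W$. Each round still has a symmetric transition matrix, so the position after each round is uniform. The conditional probability of hitting $v$ is thus at most $(W+1)/n$. For $\ell'\ge1$, it follows that
$$\Pr[\text{hit }v\text{ and }W>\ell']\le\frac{2\,\mathbb E[W\mathbf 1_{W>\ell'}]}{n}\le\frac{2\,\mathbb EW^2}{\ell'n}.$$
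For a suitable $\ell'=O(\Gamma^2K\log^4K)$, this is at most $K/(8n)$. So the agent visits $v$ within $\ell'+O(K)$ steps with probability at least $K/(8n)$.

Finally, take the largest power of two $K$ for which this step bound is at most $\ell$. Then $K\ge\ell\exp(-O(\sqrt{\log\ell\log\log\ell}))$. If no $K\ge4$ qualifies, then $\ell$ is bounded, and the probability $1/n$ of starting at $v$ suffices. ∎

*Proof of Corollary 4.* If one agent visits $v$ with probability $p$, all $k$ agents miss it with probability $(1-p)^k$. Choose $\ell$ so that $p\ge\min\{1,(c+1)\ln n/k\}$ and take a union bound over $v$. For the second claim, $p\ge\min\{1,5/k\}$ suffices. ∎

## B Proofs for Section 4.2

Sections B.1–B.4 prove Theorem 5. We set $s=\lceil C(n/k)\ln n\rceil$ for a large constant $C$, and $h=\lceil\log_2s\rceil$.

### B.1 Invasions

Encode the sorted pair of endpoint names of each edge as a positive integer. This gives distinct edge weights of $O(\log n)$ bits. The *invasion* from $y$ is Prim's algorithm: starting from $\{y\}$, it repeatedly adds the lightest edge leaving the current set.

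**Lemma 9.** *An agent at $y$ can determine the first $t\le n$ nodes of the invasion from $y$, and return, in $O(t\log^2n)$ steps.*

*Proof.* We give a recursive procedure that also works when some known nodes are treated as deleted. It returns the whole component if that has fewer than $t$ nodes. The case $t=1$ is trivial.

First compute the set $A$ of the first $\lceil t/2\rceil$ nodes. Let $A_\theta$ be the set of nodes reachable from $A$ along edges of weight at most $\theta$. Each $A_\theta$ is an initial segment of the invasion, and $A_0=A$. By binary search, find the largest $\theta$ in the weight range with $|A_\theta|\le t$. Each test is a depth-first search stopped at $t+1$ nodes, so this costs $O(t\log n)$ steps.

If $A_\theta$ has $t$ nodes or is the whole component, we are done. Otherwise, the edge of weight $\theta+1$ leads from $A_\theta$ to a new node $y'$, and all other edges leaving $A_\theta$ are heavier. Until $A_{\theta+1}$ is exhausted, the invasion continues exactly as the invasion from $y'$ with $A_\theta$ deleted. Since $|A_{\theta+1}|>t$, a recursive call at $y'$ supplies the remaining $t-|A_\theta|\le\lfloor t/2\rfloor$ nodes.

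The recursion has $O(\log n)$ levels, each of total cost $O(t\log n)$. ∎

The starting nodes of the first $\lceil k/2\rceil$ agents are the *roots*. Let $T$ be the forest given by the minimum spanning tree of the graph with all roots identified. Each tree of $T$ has one root.

Let $I(y)$ be the edge sequence of the invasion from $y$, stopped on reaching a root, and let $y=y_0,y_1,\dots$ be its nodes. Let $I_t(y)$ consist of its first $t$ edges, or all of them if there are fewer. By the cut property, $I(y)\subseteq T$. The unstopped invasion does not depend on the roots, so a union bound shows that w.h.p.
$$|I(y)|\le s\quad\text{for all }y. \tag{4}$$

For $e\in T$ with lower endpoint $y$, let $C(e)$ be the set of nodes reachable from $y$ along edges lighter than $e$. Since $e$ is the lightest edge leaving the subtree below it, $C(e)$ lies in that subtree. The invasion from $y$ first spans $C(e)$ and then takes $e$. Thus $e$ is edge number $|C(e)|$ of $I(y)$, and (4) implies $|C(e)|\le s$.

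Different invasions merge, which is what lets agents share their work.

**Lemma 10.** *Let $0\le i'\le i\le|I(y)|$ and $t\ge0$. Then*

* (a) $I_t(y_i)\subseteq I_{i+t}(y)$;
* (b) $I_t(y_{i'})\subseteq I_i(y)\cup I_t(y_i)$.

*Proof.* We first show the following statement.

> (∗) Let $A$ be a proper initial segment of $I(y)$, with node set $V_A$ and next edge $e$. For every $z\in V_A$, the sequence $I(z)$ begins with some edges of $A$, followed by $e$.

The set $V_A$ contains no root, so $I(z)$ has a first edge $e'$ that leaves $V_A$. Its earlier edges are edges of $T$ inside $V_A$. They belong to $A$, because $A$ spans $V_A$ and $T$ is a forest.

Let $U$ be the set of nodes reachable from the inner endpoint of $e'$ along edges lighter than $e'$. When $I(z)$ took $e'$, no lighter edge left its node set, so $U\subseteq V_A$. Moreover, $e'$ is the lightest edge leaving $U$.

Now consider $I(y)$. Either $y\in U$, or $I(y)$ first enters $U$ through an edge of $A$. In the second case, that edge is heavier than $e'$, and so are all other edges leaving the nodes invaded before it. In both cases, $I(y)$ goes on to span $U$ and then takes $e'$. So $e'$ is its first edge leaving $V_A$, that is, $e'=e$. This proves (∗).

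For (a), assume that $y_i$ is not a root, and use induction on $t$. If $I_{i+t}(y)$ is a proper segment, (∗) places the next edge of $I(y_i)$ in $I_{i+t+1}(y)$. Otherwise, applying (∗) to $I(y)$ without its last edge gives $I(y_i)\subseteq I(y)$.

For (b), assume $i'<i$. By (∗), $I(y_{i'})$ stays within $I_i(y)$ up to and including the edge that reaches $y_i$. Consider a later edge of $I(y_{i'})$, in position $t'\le t$. Apply (∗) to the $t'-1$ edges before it, with $z=y_i$. This shows that the edge is among the first $t'$ edges of $I(y_i)$. ∎

### B.2 Regions

Give every node three ports, numbered modulo 3, some of which may be empty. At time 0, each agent picks a uniform *starting port* at its node and writes its ID there. The roots are marked at the same time.

In the first phase, each agent computes $I(u)$ for its starting node $u$ and labels these edges. By (4) and Lemma 9, a fixed period of $O(s\log^2n)$ steps suffices. The labeled edges, together with the roots, form a forest $F\subseteq T$ that contains the path from each of its nodes to a root. So the rest of $T$ consists of complete subtrees hanging from $F$, and these contain no starting node.

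The *tour* of a forest is the following permutation of ports. If port $(x,p)$ holds a forest edge whose other end is $(y,p')$, its successor is $(y,p'+1)$. Otherwise, its successor is $(x,p+1)$. The ports of each tree form one cycle.

An agent's *duty* is the interval of the tour of $T$ from its starting port up to, but excluding, the next starting port. If agents share a starting port, only the one with the smallest ID gets a duty. Every tree contains a starting port, so the duties partition all ports. An agent's *region* is the connected set of nodes with a port in its duty. It *owns* $x$ if its duty contains $(x,0)$.

The starting ports of the last $\lfloor k/2\rfloor$ agents are independent of $T$. For $k\ge2$, they miss a given set of $s$ ports with probability at most $(1-s/(3n))^{k/3}$. Hence w.h.p.
$$\text{every duty has at most }s\text{ ports.} \tag{5}$$
For $k=1$, this holds because $s\ge3n$. From now on, we fix starting positions satisfying (4) and (5).

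By following the tour of $F$ to the next starting port, an agent finds the part of its duty that lies on $F$. Let $S_0$ be the node set of this part. The rest of its duty consists exactly of the subtrees hanging from these ports. The second phase discovers them.

### B.3 Sharing work

In the second phase, agents *mark* edges that they know to be in $T$. They also write time-stamped flags on nodes. For $0\le j\le h$, a *$j$-flag* on $y$ certifies that all edges of $I_{2^j}(y)$ are marked. Roots carry all flags from the beginning.

**Serving a node.** Fix $j$, and let $\Phi$ be a set of $j$-flagged nodes that includes the roots. For a node $y$, let $i$ be the smaller of $2^j$ and the first index with $y_i\in\Phi$. Define
$$R(y)=\{y_0,\dots,y_{i-1}\}.$$
To *serve* $y$, an agent marks $I_i(y)$ if $y_i\in\Phi$, and marks $I_{2^{j+1}}(y)$ otherwise. It then puts $j$-flags on $R(y)$. The flags are valid by Lemma 10(b) in the first case and by Lemma 10(a) in the second. Using Lemma 9 with doubling, a service takes $O(|R(y)|\log^2n)$ steps.

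**Checking a set.** Let $Q=\lceil C'\log^3n\rceil$ for a large constant $C'$. For each $j$, divide the second phase into consecutive *$j$-slots* of $2^jQ$ steps. During a slot, $\Phi$ is the set of nodes that were $j$-flagged before the slot began.

A *$j$-check* flags a known connected set $X$ of at most $8\cdot2^j$ nodes around the agent. The agent waits for the next $j$-slot, and then makes one pass over $X$ for each $p=2^{-j-3},\dots,\frac12,1$. In pass $p$, it selects each node of $X$ independently with probability $p$ and serves the selected nodes. If all passes finish within half of the slot, the check is complete. Otherwise, the agent retraces its steps and tries again in the next slot.

For an agent $a$ taking part in a slot, define its *load*
$$w_a=\sum_{y\in X_a}|R(y)|\le8\cdot4^j.$$
The load never increases during a check. Let $p_a$ be the largest of the above probabilities with $p_aw_a\le2^j$.

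Over the passes up to $p_a$, the total of $|R(y)|$ over selected nodes is a sum of independent terms in $[0,2^j]$, with mean at most $2^{j+1}$. By a Chernoff bound, it is $O(2^j\log n)$ w.h.p., so these passes fit into half of the slot. In the analysis, we let an agent finish these passes instantly whenever they would not fit. There are only polynomially many agents and slots, so this modified process agrees with the real one w.h.p.

Call a slot *wasted* for $a$ if it does not complete the check and the new load satisfies $w_a'>w_a/2$. A slot with $w_a\le2^j$ has $p_a=1$ and completes the check. Hence a check has at most $j+4$ slots that are not wasted.

**Lemma 11.** *Condition on the history before a $j$-slot. The expected total time wasted by all agents in this slot is at most $4Q$ times the expected number of nodes that receive their first $j$-flag in it.*

*Proof.* For $z\notin\Phi$, let
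$$m_a(z)=|\{y\in X_a:z\in R(y)\}|,\qquad\mu(z)=\sum_ap_am_a(z).$$
Let $\pi(z)$ be the probability that $z$ has no $j$-flag after the slot. The selections are independent, so $\pi(z)\le e^{-\mu(z)}$. Consequently,
$$\mu(z)\pi(z)\le\pi(z)\ln\frac1{\pi(z)}\le1-\pi(z).$$
After the slot, each set $R(y)$ retains only nodes that are still unflagged. Therefore
$$\mathbb E\sum_ap_aw_a'\le\sum_{z\notin\Phi}\mu(z)\pi(z)\le\sum_{z\notin\Phi}(1-\pi(z)).$$
The right side is the expected number of new flags.

If the slot is wasted for $a$, then $p_a<1$. This gives $p_aw_a>2^{j-1}$, and so $p_aw_a'>2^{j-2}$. The $2^jQ$ steps lost by $a$ are thus at most $4Q\,p_aw_a'$. ∎

### B.4 Proof of Theorem 5

An agent extends the known part of its duty by *opening* edges. An edge is *available* if it is attached to a known port of the duty, is not in $F$, and has not been opened. A marked available edge leads down in $T$ to a new node, all of whose ports belong to the duty. Opening the edge makes this node and its ports known.

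For $S=S_0$, or a single newly added node, define $\mathrm{Grow}_{-1}(S)=S$. For $j\ge0$, the procedure $\mathrm{Grow}_j(S)$ is as follows.

1. Compute $S'=\mathrm{Grow}_{j-1}(S)$.
2. Walk a depth-first tour of $S'$, cut into pieces of $2^j$ steps (the last may be shorter). Run a $j$-check on each piece together with its neighbors.
3. Walk the tour again. Open every marked available edge encountered, and call $\mathrm{Grow}_j(\{y\})$ on its lower endpoint $y$.
4. Return the union of $S'$ and the sets returned in step 3.

Each agent with a duty runs $\mathrm{Grow}_h(S_0)$.

**Correctness.** By induction over the calls, the set returned by $\mathrm{Grow}_j$ has two properties:

* (i) its nodes and their neighbors carry the flags $0,\dots,j$;
* (ii) every available edge $e\in T$ at these nodes has $|C(e)|>2^j$.

For nodes of $S'$, property (i) follows from steps 1 and 2. For (ii), if $|C(e)|\le2^j$, then the $j$-flag on the lower endpoint of $e$ certifies that $e$ is marked, so step 3 opens it. The other nodes are covered by the recursive calls.

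Since $|C(e)|\le s\le2^h$ for all $e\in T$, an agent that finishes knows its entire duty. Every node in its region then carries all flags.

**Number of checks.** We claim that $|S'|>2^{j-1}$ in every level-$j$ call other than the one on $S_0$. This is clear for $j=0$, so let $j\ge1$.

Such a call is made on the lower endpoint $y$ of an edge $e$ that was opened in step 3 at some level $j'\ge j$. By (ii) at level $j'-1$, we have $|C(e)|>2^{j-1}$. So $I_{2^{j-1}}(y)$ is a tree on $2^{j-1}+1$ nodes below $e$. Its edges are all marked once step 2 of $\mathrm{Grow}_{j-1}(\{y\})$ ends. Every node returned by that call is afterwards passed in step 3 of some level-$(j-1)$ call. Hence all of these edges are opened, which proves the claim.

The sets $S'$ of the level-$j$ calls partition the region, which has at most $s$ nodes. So an agent runs $O(s/2^j)$ checks at level $j$. Apart from wasted slots, each check takes at most $j+5$ slots, including the initial wait. Summing over $j$ and adding the tours, an agent spends at most
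$$\tau_0=O(sQ\log^2n)$$
steps outside wasted slots before it finishes.

**Running time.** Divide the second phase into epochs of length $\tau$, the smallest multiple of $2^hQ$ that is at least $\tau_0+8Qs(h+1)$. Every slot lies within one epoch.

Suppose that $u$ agents are unfinished when an epoch begins. All missing flags lie in their regions, so there are at most $us(h+1)$ of them. By Lemma 11, the expected total time wasted in this epoch is at most $4Qus(h+1)$. On the other hand, every agent that is still unfinished at the end has wasted at least $8Qs(h+1)$ steps in it. So the expected number of such agents is at most $u/2$.

After $O(\log n)$ epochs, all agents have finished w.h.p. The total number of steps is $O(sQ\log^3n)=O((n/k)\log^7n)$. Each node stores $h+1$ time stamps and $O(\log n)$ further bits. Simultaneous writes cause no conflict, since marks are only added and we keep the smallest ID or time stamp. ∎

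### B.5 Remaining claims

*Proof of Corollary 6.* Run the policy of Theorem 5 using Lemma 1. A node of the original graph is owned by the owner of its first copy.

For the first claim, each agent records the name, features and neighbor names of every node it owns. Agent IDs allow the pooling to be injective. The readout thus receives the entire graph and can evaluate the function.

For the second claim, allot $O(s)$ steps to each layer. In this time, every agent tours its region. At each node it owns, it aggregates the previous-layer states of the neighbors and writes the new state. Nodes keep their two most recent states. Finally, each agent sums the last states of its own nodes, and the pooling adds these sums. This part uses no coins, so it has only a constant slowdown. ∎

*Proof of Lemma 7.* Let $b=\lfloor\frac n{4k}\ln k\rfloor\ge2\ell+3$. The cycle contains at least $2k/\ln k$ disjoint arcs of $b$ nodes. An arc contains no starting node with probability $(1-b/n)^k\ge k^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the probability that no arc is empty is at most $\ln k/(2\sqrt k)$.

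The middle node of an empty arc is at distance at least $\ell+2$ from every starting node, so its feature cannot affect the output. For uniformly random features, the success probability is therefore at most $\frac12+\frac{\ln k}{4\sqrt k}<\frac34$. ∎

## C Model implementation

*Proof of Lemma 1.* Only finitely many embeddings occur, so the sums over agents and over neighbors can be made injective, as in [1, Appendix A]. An agent can then read and write marks at its node, and read the multiset of neighboring embeddings, in $O(1)$ steps.

Through its logits, an agent can stay, move to a neighbor with a specified name, or move to a uniform neighbor without a name. Unwanted moves receive very negative logits. For any chosen $\varepsilon>0$, every intended run then keeps at least a $1-\varepsilon$ fraction of its probability.

**Coins.** Each starting node is labeled with the smallest ID of an agent on it. An agent flips a coin of any bias in $O(1)$ steps: it either stays or moves to a uniform neighbor, records which happened, and returns to the labeled node. It generates all its coins in advance. The policy of Theorem 3 needs $O(\log\ell)$ coins per step, and that of Theorem 5 needs $O(\log n)$.

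**Names and ports.** For Theorem 5, the first visitor of a node writes a random name of $O(\log n)$ bits on it, with ties broken by ID. This has the same distribution as naming all nodes in advance, independently of the starting positions, and the names are distinct w.h.p. On arriving at a node, an agent visits its unnamed neighbors in $O(\Delta)$ steps. The ports are then ordered by neighbor name, which also determines the degree-3 graph of Section 3.

For Theorem 3, each agent instead names nodes privately, by its ID and the time of its first visit, and ignores all other marks [1, Lemma 8]. It draws its own uniform port order at each node. This is again equivalent to drawing the orders in advance, and the theorem holds for every such choice. The law of the ball walk does not depend on the names, and its step bounds hold for every naming. ∎
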